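\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\laser}{\mathrm{LASER}}

\title{A Short Analysis of Last-Step Regression\\ for Non-Stationary Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-stationary online regression a learner is measured against a sequence of linear functions that may move from round to round. Moroshko and Crammer proved that their LASER algorithm has regret $O(T^{2/3}V^{1/3}+\log T)$ over $T$ rounds, where $V$ is the total squared movement of the sequence. We give a self-contained proof of this result, about one page long, for the same algorithm and under the same assumptions. The proof evaluates a constant function at two points, and uses one elementary inequality both to pay for the drift and to control the matrices kept by the algorithm. It needs no dynamic program, no Woodbury identity, no recursion for eigenvalues, and no earlier regret bound. The bound it gives implies the original one term by term, and after retuning its leading term is smaller by a factor of $2d^{1/3}$ in dimension $d$.
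\end{abstract}

\section{Introduction}

An online regression algorithm sees one input at a time and must guess its real-valued label before the label is revealed. When the benchmark is one fixed linear function, the forecaster of Vovk~\cite{Vovk01} and Azoury and Warmuth~\cite{AW01}, which Forster~\cite{Forster99} derived as a last-step min-max predictor, has logarithmic regret on every bounded sequence of examples.

A fixed function is a weak benchmark when the relation between inputs and labels changes over time. Moroshko and Crammer~\cite{MC13} therefore extended the last-step approach to drifting functions, and called the resulting algorithm LASER. Their main result is a bound on its cumulative loss~\cite[Thm.~4]{MC13}, together with the explicit regret bound that they deduce from it~\cite[Cor.~8]{MC13}. The proof rests on six lemmas. Two of them compute the best penalized sequence of functions by dynamic programming. A third, proved by a long calculation with the Woodbury identity, shows that a matrix appearing in the increments of the optimal value is negative semi-definite. The other three bound the remaining terms using determinants and a recursion for eigenvalues.

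We prove both statements without computing the optimal sequence or its value. Instead, we follow the distance between the weight-vector of the algorithm and an arbitrary competitor. On each round, the loss of a vector minus the change in its squared distance is the same for \emph{all} vectors. Comparing the competitor with the vector that makes the prediction then bounds the regret of the round. Between rounds we use the parallel-sum inequality of Anderson and Duffin~\cite{AD69}, whose short proof we include. The same inequality, applied to two proportional vectors, replaces the recursion for eigenvalues with a one-line induction on a trace.

\section{Problem Setting}

On round $t=1,\dots,T$ the algorithm is given $\x_t\in\reals^d$, outputs $\hat y_t\in\reals$, and is then given $y_t\in\reals$. The loss of a vector $\vu\in\reals^d$ on that round is $\ell_t(\vu)=(\x_t^\top\vu-y_t)^2$. For a sequence of competitors $\vu_1,\dots,\vu_T\in\reals^d$ we write
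\[
L_T(\mathrm{alg})=\sum_{t=1}^T(\hat y_t-y_t)^2,\qquad
L_T(\{\vu_t\})=\sum_{t=1}^T\ell_t(\vu_t),\qquad
V=V_T(\{\vu_t\})=\sum_{t=1}^{T-1}\|\vu_{t+1}-\vu_t\|^2 .
\]
The regret is $L_T(\mathrm{alg})-L_T(\{\vu_t\})$, and $V$ is the total drift. For a positive definite matrix $\mathbf{A}$ we set $\|\vu\|_{\mathbf{A}}^2=\vu^\top\mathbf{A}\vu$, and $|\mathbf{A}|$ is its determinant.

\section{Algorithm}

\begin{figure}[t]
\hrule\medskip
\textbf{Parameters:} $0<b<c$.\qquad
\textbf{Initialize:} $\D_0=\frac{bc}{c-b}\,\I$ and $\e_0=\mathbf{0}$.

\smallskip
\textbf{For} $t=1,\dots,T$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item Given $\x_t$, set $\D_t=(\D_{t-1}^{-1}+c^{-1}\I)^{-1}+\x_t\x_t^\top$.
\item Predict $\hat y_t=\x_t^\top\D_t^{-1}(\I+c^{-1}\D_{t-1})^{-1}\e_{t-1}$.
\item Given $y_t$, set $\e_t=(\I+c^{-1}\D_{t-1})^{-1}\e_{t-1}+y_t\x_t$.
\end{itemize}
\hrule
\caption{The LASER algorithm of Moroshko and Crammer~\cite{MC13}.}
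\label{fig:laser}
\end{figure}

Fig.~\ref{fig:laser} shows LASER in its original form. We give names to two quantities,
\[
\mS_t=(\D_{t-1}^{-1}+c^{-1}\I)^{-1},\qquad \w_t=\D_t^{-1}\e_t .
\]
All the matrices $\mS_t$ and $\D_t$ are positive definite, and the initialization gives $\mS_1=b\I$ and $\w_0=\mathbf{0}$. Since $(\I+c^{-1}\D_{t-1})^{-1}=\mS_t\D_{t-1}^{-1}$, the steps of the algorithm read
\begin{align}
\D_t&=\mS_t+\x_t\x_t^\top,\qquad \mS_{t+1}^{-1}=\D_t^{-1}+c^{-1}\I, \label{eq:D}\\
\D_t\w_t&=\mS_t\w_{t-1}+y_t\x_t, \label{eq:w}\\
\hat y_t&=\x_t^\top\vv_t,\qquad\text{where }\ \vv_t=\w_t-y_t\D_t^{-1}\x_t . \label{eq:v}
\end{align}
We use nothing else about LASER.

\section{Analysis}
\label{sec:analysis}

Our one tool is the following case of the parallel-sum inequality~\cite{AD69}.

\begin{lemma}
\label{lem:parallel}
For all $t$ and all $\p,\q\in\reals^d$,
\[
\|\p+\q\|_{\mS_{t+1}}^2\le\|\p\|_{\D_t}^2+c\|\q\|^2 .
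\]
\end{lemma}

\begin{proof}
Let $\z=\mS_{t+1}(\p+\q)$. By \eqref{eq:D}, both $\z^\top(\p+\q)$ and $\z^\top(\D_t^{-1}+c^{-1}\I)\z$ equal $\|\p+\q\|_{\mS_{t+1}}^2$. Hence
\[
0\le\|\p-\D_t^{-1}\z\|_{\D_t}^2+c\|\q-c^{-1}\z\|^2
=\|\p\|_{\D_t}^2+c\|\q\|^2-\|\p+\q\|_{\mS_{t+1}}^2 . \qedhere
\]
\]
\end{proof}

This is enough for the bound on the cumulative loss, which is Thm.~4 of~\cite{MC13}.

\begin{theorem}
\label{thm:basic}
If $|y_t|\le Y$ for all $t$, then
\[
L_T(\laser)\le\min_{\vu_1,\dots,\vu_T}\Big[b\|\vu_1\|^2+cV_T(\{\vu_t\})+L_T(\{\vu_t\})\Big]
+Y^2\sum_{t=1}^T\x_t^\top\D_t^{-1}\x_t .
\]
\end{theorem}

\begin{proof}
Fix $\vu_1,\dots,\vu_T$. The function
\[
g_t(\vu)=\ell_t(\vu)+\|\vu-\w_{t-1}\|_{\mS_t}^2-\|\vu-\w_t\|_{\D_t}^2
\]
is constant in $\vu$: its quadratic part vanishes by \eqref{eq:D}, and its linear part by \eqref{eq:w}. Evaluating it at $\vv_t$ with \eqref{eq:v}, and dropping the middle term, gives
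\[
(\hat y_t-y_t)^2-y_t^2\,\x_t^\top\D_t^{-1}\x_t\le g_t(\vv_t)=g_t(\vu_t).
\]
Now sum over $t$. Since $\mS_1=b\I$ and $\w_0=\mathbf{0}$, dropping $-\|\vu_T-\w_T\|_{\D_T}^2$ leaves
\[
\sum_{t=1}^T g_t(\vu_t)\le L_T(\{\vu_t\})+b\|\vu_1\|^2
+\sum_{t=1}^{T-1}\Big(\|\vu_{t+1}-\w_t\|_{\mS_{t+1}}^2-\|\vu_t-\w_t\|_{\D_t}^2\Big).
\]
By Lem.~\ref{lem:parallel} with $\p=\vu_t-\w_t$ and $\q=\vu_{t+1}-\vu_t$, the last sum is at most $cV$.
\end{proof}

It remains to bound the last term of Thm.~\ref{thm:basic}. As in the stationary case, it is controlled by a telescoping sum of log-determinants, here with an extra trace on each round.

\begin{lemma}
\label{lem:logdet}
\[
\sum_{t=1}^T\x_t^\top\D_t^{-1}\x_t\le\ln\Big|\frac1b\D_T\Big|+c^{-1}\sum_{t=1}^T\tr\mS_t .
\]
\end{lemma}

\begin{proof}
The matrix $\mS_{t+1}^{-1}\mS_t$ is similar to a positive definite matrix, and $1-\lambda\le-\ln\lambda$ for $\lambda>0$. So the two equations in \eqref{eq:D} give
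\[
\x_t^\top\D_t^{-1}\x_t=\tr(\I-\D_t^{-1}\mS_t)
=\tr(\I-\mS_{t+1}^{-1}\mS_t)+c^{-1}\tr\mS_t
\le\ln\frac{|\mS_{t+1}|}{|\mS_t|}+c^{-1}\tr\mS_t .
\]
Sum over $t$, and use $\mS_1=b\I$ and $\mS_{T+1}\preceq\D_T$ (Lem.~\ref{lem:parallel} with $\q=\mathbf{0}$).
\end{proof}

The traces stay bounded, again because of Lem.~\ref{lem:parallel}.

\begin{lemma}
\label{lem:trace}
Suppose $\|\x_t\|\le X$ for all $t$, and let $\theta=\max\{b/c,\;X/\sqrt{cd}\}$. Then $\tr\mS_t\le\theta cd$ for all $t\ge1$.
\end{lemma}

\begin{proof}
The choice of $\theta$ gives $\tr\mS_1=bd\le\theta cd$ and $\|\x_t\|^2\le\theta^2cd$. Take $\q=\theta\p$ in Lem.~\ref{lem:parallel}, and sum over the $d$ standard basis vectors $\p$. If $\tr\mS_t\le\theta cd$, we get
\[
(1+\theta)^2\,\tr\mS_{t+1}\le\tr\D_t+\theta^2cd
=\tr\mS_t+\|\x_t\|^2+\theta^2cd\le(1+2\theta)\,\theta cd ,
\]
and so $\tr\mS_{t+1}\le\theta cd$.
\end{proof}

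The regret bound now follows by substitution. Below, \eqref{eq:original} and \eqref{eq:tuned} are the two claims of Cor.~8 of~\cite{MC13}, and \eqref{eq:main} is a sharper bound that implies both.

\begin{corollary}
\label{cor:main}
Suppose $\|\x_t\|\le X$ and $|y_t|\le Y$ for all $t$. Take any $\vu_1,\dots,\vu_T$, and write
\[
B=b\|\vu_1\|^2+L_T(\{\vu_t\})+Y^2\ln\Big|\frac1b\D_T\Big| .
\]
Then
\begin{equation}
L_T(\laser)\le B+cV+c^{-1}Y^2Td\,\max\big\{X\sqrt{c/d},\;b\big\}. \label{eq:main}
\end{equation}
In particular,
\begin{equation}
L_T(\laser)\le B+cV+\frac{Y^2}{c}\tr\D_0
+\frac{Y^2Td}{c}\max\bigg\{\frac{3X^2+\sqrt{X^4+4X^2c}}{2},\;b+X^2\bigg\}. \label{eq:original}
\end{equation}
Moreover, let $b=\varepsilon c$ with $0<\varepsilon<1$, and let $\mu=\max\big\{\frac98X^2,\frac{(b+X^2)^2}{8X^2}\big\}$. If $0<V\le\sqrt2\,TY^2dX/\mu^{3/2}$ and $c=(\sqrt2\,TY^2dX/V)^{2/3}$, then
\begin{equation}
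L_T(\laser)\le B+3\big(\sqrt2\,Y^2dX\big)^{2/3}T^{2/3}V^{1/3}+\frac{\varepsilon}{1-\varepsilon}Y^2d . \label{eq:tuned}
\end{equation}
\end{corollary}

The substitutions are written out in App.~\ref{app:proof}. We close the section with four comments.

First, $\mS_{t+1}\preceq\D_t$ and \eqref{eq:D} give $\tr\D_T\le bd+TX^2$. By the inequality of arithmetic and geometric means,
\[
\ln\Big|\frac1b\D_T\Big|\le d\ln\Big(1+\frac{TX^2}{bd}\Big).
\]
In the setting of \eqref{eq:tuned} we have $b\ge\varepsilon\mu\ge\varepsilon X^2$, so this is at most $d\ln(1+T/(\varepsilon d))$. The regret is therefore at most $b\|\vu_1\|^2+O(T^{2/3}V^{1/3}+\log T)$.

Second, if $V=0$ we may let $c\to\infty$ in \eqref{eq:main} with $b$ fixed. LASER then tends to the stationary forecaster~\cite{Vovk01,AW01,Forster99}, and \eqref{eq:main} tends to its logarithmic bound $L_T\le B$.

Third, \eqref{eq:main} suggests a different tuning. For any $V>0$, take $c=\big(TY^2X\sqrt d/(2V)\big)^{2/3}$ and any $0<b<c$ with $b\le X\sqrt{c/d}$. The last term of \eqref{eq:main} then equals $2cV$, and so
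\begin{equation}
L_T(\laser)\le B+3\big(Y^2X/2\big)^{2/3}d^{1/3}\,T^{2/3}V^{1/3}. \label{eq:retuned}
\end{equation}
The drift term here is that of \eqref{eq:tuned} divided by $2d^{1/3}$. The gain in $d$ comes from working with the trace. An input adds at most $X^2$ to the \emph{sum} of the eigenvalues, whereas the original argument allows it to add $X^2$ to each of them.

Fourth, the high-drift bound stated after Cor.~8 of~\cite{MC13} also follows. Let $M=\max\{3X^2,b+X^2\}=X\sqrt{8\mu}$. If $V\ge TY^2dM/\mu^2$ and $c=\sqrt{Y^2dMT/V}$, then $c\le\mu$. The maximum in \eqref{eq:main} is then at most $M$, and $L_T(\laser)\le B+2\sqrt{Y^2dTMV}$.

\section{Related Work}

The closest work is that of Moroshko and Crammer~\cite{MC13}, which was later included in a journal paper with Vaits~\cite{MVC15}. The algorithm, the statement of Thm.~\ref{thm:basic}, and the bounds \eqref{eq:original} and \eqref{eq:tuned} are theirs. So is the observation behind \eqref{eq:v}, that LASER predicts as if the current label were zero. Our Lem.~\ref{lem:parallel} and the function $g_t$ replace their Lemmas~1--3 and the separate derivation that supports their Thm.~4, which together make up most of their proof. Our Lem.~\ref{lem:trace} replaces their Lemmas~6 and~7. Our Lem.~\ref{lem:logdet} is a variant of their Lemma~5, which adapts the standard log-determinant argument~\cite{Forster99}. Their dynamic program has a second purpose, to derive LASER from the last-step min-max principle, and we do not revisit that derivation.

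Another known route reduces drift to a stationary problem in a larger space. Busuttil and Kalnishkan~\cite{BK07} applied the Aggregating Algorithm to whole sequences of linear functions, and Kalnishkan~\cite{Kal16} showed that the resulting algorithm is competitive whenever $V=o(T)$. Jacobsen et al.~\cite{JROC25} give a general kernel form of such reductions. To reach Cor.~\ref{cor:main} in this way one needs three things. The first is the stationary regret bound. The second is a proof that the forecaster in dimension $dT$ agrees with the recursion of Fig.~\ref{fig:laser}. The third is an estimate of the determinant $|\I+\mathbf{K}|$, where $\mathbf{K}$ is the $T\times T$ matrix with entries $\big(b^{-1}+c^{-1}(\min\{s,t\}-1)\big)\x_s^\top\x_t$. Our argument needs no such identification and stays in dimension $d$. For $c=\infty$ the proofs of Thm.~\ref{thm:basic} and Lem.~\ref{lem:logdet} are simply a proof of the stationary bound, so drift costs only the few lines of Lem.~\ref{lem:parallel} and Lem.~\ref{lem:trace}. We have not compared \eqref{eq:retuned} with the exact form of the bound in~\cite{Kal16}, and we claim no priority for its dependence on $d$.

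Our ingredients are classical. Measuring progress by a distance to the competitor is the method of Azoury and Warmuth~\cite{AW01} for the stationary forecaster, and of Herbster and Warmuth~\cite{HW01} for moving competitors. Lem.~\ref{lem:parallel} is due to Anderson and Duffin~\cite{AD69}, who also bounded the trace of a parallel sum. The first inequality displayed in the proof of Lem.~\ref{lem:trace} is a linearized form of their trace bound.

Equations \eqref{eq:D} and \eqref{eq:w} are those of the Kalman filter~\cite{Kalman60} for a random walk. The fact that $g_t$ is constant is the usual completion of the square in that filter, and $\|\vu_t-\w_{t-1}\|_{\mS_t}^2$ is its usual Lyapunov function (see, e.g., Guo~\cite{Guo90}). Yasini and Pelckmans~\cite{YP16} used this function in a worst-case analysis of the Kalman predictor for time-invariant systems. They separate the drift at the price of a factor $1+1/\alpha$ on the potential, and then need stability assumptions to bound the accumulated error. Lem.~\ref{lem:parallel} incurs no such factor.

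Finally, Jacobsen and Cutkosky~\cite{JC24} bound the dynamic regret of a discounted version of the stationary forecaster. Both their algorithm and their measure of drift differ from the ones studied here.

\section{Summary and Conclusions}

We proved the loss and regret bounds of LASER directly from its update rules, with no loss in constants or generality. Each round is handled by evaluating a constant function at two points. One inequality between quadratic forms then accounts for both the movement of the competitor and the growth of the matrices. The tuned bounds still require advance knowledge of $V$, as the original ones do. It would be interesting to find an equally short argument for a version of the algorithm that adjusts $c$ as it runs.

\appendix
\section{Proof of Corollary~\ref{cor:main}}
\label{app:proof}

\begin{proof}
Lem.~\ref{lem:logdet} and Lem.~\ref{lem:trace} give $\sum_t\x_t^\top\D_t^{-1}\x_t\le\ln|\frac1b\D_T|+Td\theta$, where $\theta=c^{-1}\max\{X\sqrt{c/d},b\}$. Together with Thm.~\ref{thm:basic} this is \eqref{eq:main}.

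The bound \eqref{eq:original} follows because $X\sqrt{c/d}\le\frac12\sqrt{X^4+4X^2c}$, $b\le b+X^2$ and $\tr\D_0>0$.

For \eqref{eq:tuned}, the choice of $c$ means that $\sqrt2\,TY^2dX=c^{3/2}V$, so the condition on $V$ says that $\mu\le c$. Hence $b\le X\sqrt{8\mu}\le X\sqrt{8c}$, and the maximum in \eqref{eq:main} is at most $X\sqrt{8c}$. Therefore
\[
L_T(\laser)-B\le cV+2\sqrt2\,TY^2dX\,c^{-1/2}=3cV=3\big(\sqrt2\,Y^2dX\big)^{2/3}T^{2/3}V^{1/3}.
\]
This gives \eqref{eq:tuned}, even without its last term.
\end{proof}

\end{document}
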